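\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{When Does a Spectral Shape Accelerate a Nonlinear Game?\\
A Global Analysis for Non-Convex Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial-based analysis predicts the cost of solving a game from the shape of its Jacobian spectrum, but it applies only to affine vector fields or near the solution. We prove that the prediction holds globally for nonlinear games, for shapes that need be neither convex nor connected. Let $\cS$ be a compact subset of the closed right half-plane that avoids $0$. We assume that the Jacobian at every point is normal with spectrum in $\cS$, or merely obeys the same resolvent bound. A scalar differential equation assigns a number $\cN(\cS)$ to the shape. Every deterministic method needs $\cN(\cS)\log(1/\varepsilon)$ evaluations, even on affine fields. For every $\eta>0$, we solve the nonlinear problem from any starting point with $O(\cN(\cS')^{1+\eta}\log(1/\varepsilon))$ evaluations, where $\cS'$ is $\cS$ thickened radially by a factor that depends only on $\eta$. Under a mild regularity condition the thickening costs only a constant, so the nonlinear and affine complexity exponents coincide. For the cross-shaped spectrum on which momentum extragradient was shown to accelerate locally, we obtain the exact global order $\sqrt{L/\mu}\,\log(1/\varepsilon)$.
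\end{abstract}

\section{Introduction}

Adversarial training and multi-agent learning lead to differentiable games, in which one seeks a zero of a vector field that is not a gradient. The standard global theory describes such a field by a strong monotonicity constant $\mu$ and a Lipschitz constant $L$. In these terms the extragradient method needs $O((L/\mu)\log(1/\varepsilon))$ evaluations \citep{tseng}, and no acceleration is possible \citep{azizian}.

A finer description gives better rates. If the field is affine, the error of a first-order method is a polynomial in the Jacobian, and the best rate is determined by a set $\cS\subset\C$ containing the eigenvalues. \citet{azizian} called this set the spectral shape. \citet{kim} found three shapes on which the momentum extragradient method (MEG) accelerates: two real intervals, a cross, and two vertical segments. All three are non-convex, and their rates are lost on passing to the convex hull.

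For nonlinear fields these guarantees are local, in a neighborhood of unspecified size. The difficulty is real. Jacobians at different points do not commute, so there is no residual polynomial, and methods that are optimal for quadratics can cycle on strongly convex functions \citep{lessard}. Non-convex shapes add a second obstacle. A finite step sees an average of Jacobians, and averaging can move eigenvalues into the rest of the convex hull.

We therefore ask: \emph{if the Jacobian has shape $\cS$ at every point, can the game be solved globally as fast as an affine game of shape $\cS$?} We show that the answer is essentially yes throughout the right half-plane. Our contributions are the following.
\begin{itemize}
\item \textbf{Localization to one scale.} The cost of reducing a regularization parameter from $\beta$ to $\beta'$ is governed only by the part of $\cS$ at those scales (Theorem~\ref{thm:window}). If that part is empty, the cost is logarithmic (Theorem~\ref{thm:gap}). We assume no potential, no fixed invariant subspaces, and no modulus of continuity for the Jacobian.
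\item \textbf{Global rates for every shape.} We define an explicit number $\cN(\cS)$ and prove that the nonlinear complexity $N(\cS,\varepsilon)$ satisfies
\[
\cN(\cS)\log(1/\varepsilon)\le N(\cS,\varepsilon)\le 2\,\cN(\cS^D)^{1+\eta}\lceil\log_2(1/\varepsilon)\rceil ,
\]
where $\cS^D=\{e^s\lambda:\lambda\in\cS,\ |s|\le D\}$ and $D$ depends only on $\eta$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For regular shapes this gives $\cN(\cS)^{1+o(1)}\log(1/\varepsilon)$ (Corollary~\ref{cor:regular}).
\item \textbf{The cross without loss.} For the cross, and for a larger class of shapes with a cusp at the origin, a simple method attains Nesterov's rate globally, up to a constant factor (Theorem~\ref{thm:cross}).
\end{itemize}

\section{Problem Setup and Related Work}\label{sec:setup}

Let $v:\R^d\to\R^d$ be the vector field of a game, that is, the concatenation of the players' gradients with respect to their own parameters. We seek $w^\star$ with $v(w^\star)=0$, using only evaluations of $v$.

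A \emph{shape} is a nonempty compact set $\cS\subset\{\Re\lambda\ge0\}\setminus\{0\}$ that is symmetric about the real axis. We write $\mu=\min_{\cS}|\lambda|$, $L=\max_{\cS}|\lambda|$ and $\kappa=L/\mu$.

\begin{definition}[Games of shape $\cS$]\label{def:class}
The class $\cV(\cS)$ consists of all $C^1$ fields $v$, in any dimension, such that
\begin{equation}\label{eq:class}
\|(\nabla v(w)-\lambda I)z\|\ge\operatorname{dist}(\lambda,\cS)\,\|z\|
\qquad\text{for all }w\in\R^d,\ \lambda\in\C,\ z\in\C^d .
\end{equation}
We let $N(\cS,\varepsilon)$ be the least number of evaluations with which a deterministic method guarantees $\|w-w^\star\|\le\varepsilon\|w_0-w^\star\|$ for all $v\in\cV(\cS)$ and all starting points $w_0$.
\end{definition}

For a normal Jacobian, \eqref{eq:class} says exactly that the eigenvalues lie in $\cS$. Normality is not required. For example, adding any $C^1$ field with Lipschitz constant $\tau$ only replaces $\cS$ in \eqref{eq:class} by its $\tau$-neighborhood. Some control of non-normality is unavoidable, because eigenvalues alone give no dimension-free bound even for affine fields \citep{greenbaum}.

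We use \eqref{eq:class} through the next lemma, which is a statement about the shell of a matrix in the sense of \citet{davis}.

\begin{lemma}\label{lem:transfer}
Let $v\in\cV(\cS)$ and $A=\nabla v(w)$. Suppose $s\ge0$, $c\in\C$ and $t\in\R$ satisfy $s|\lambda|^2+\Re(c\lambda)+t\ge0$ on $\cS$. Then $s\|Az\|^2+\Re(c\,z^*Az)+t\|z\|^2\ge0$ for all $z\in\C^d$.
\end{lemma}

Taking $s=0$ shows that $v$ is monotone and that $|z^*Az|\le L\|z\|^2$, so $v$ is $2L$-Lipschitz. We also use the theorem of \citet{hadamard}: a $C^1$ map $\R^d\to\R^d$ whose Jacobians all have inverses of norm at most $M$ is a diffeomorphism with $M$-Lipschitz inverse. By \eqref{eq:class} with $\lambda=0$, the solution $w^\star$ exists, is unique, and
\begin{equation}\label{eq:expand}
\|v(w)-v(w')\|\ge\mu\|w-w'\| .
\end{equation}

\noindent\textbf{Notation.} The letters $C$ and $c$, and the constants in $O(\cdot)$ and $\asymp$, are universal unless a dependence is indicated. Logarithms without a base are natural. The condition $|\arg\zeta|\le\theta$ includes $\zeta=0$.

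\subsection{Related Work}

The optimal polynomial rate for a shape is given by its Green's function \citep{eiermann,driscoll}. \citet{azizian} and \citet{kim} used polynomial methods for games. \citet{shugart} computed the sharp rate for a half-disc, and \citet{chen} determined the matrix--vector complexity for polar rectangles. \citet{goujaud} exploited gaps in the Hessian spectrum with cyclical step sizes. These results are affine or local.

Few global results use more than $\mu$ and $L$. The method of \citet{nesterov} handles a real interval. \citet{kelner} handle several real intervals when the objective is a sum of functions on fixed orthogonal subspaces. They also prove a lower bound of the product form in Corollary~\ref{cor:regular} for real shapes. \citet{lee} accelerate the sum of a gradient and a monotone operator, given separate oracles for the two. \citet{su} prove global dimension-free convergence for gradients with uniformly nonsingular, possibly indefinite, Hessians. Indefinite Hessians lie outside our half-plane.

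Our proofs borrow several ideas. Nested regularization is as in Catalyst \citep{lin}. The recursion behind Theorem~\ref{thm:window} is a fractional convolution quadrature \citep{lubich}. We analyze it with a multiplier of the type of \citet{zames}, the homotopy argument of \citet{megretski}, and exponential weights \citep{boczar}. The multiplier comes from an extension to a half-plane, as in \citet{caffarelli}. The method behind Theorem~\ref{thm:gap} is a proximal form of projective integration \citep{gear}, and its analysis uses the rigidity of near-isometries in the spirit of \citet{john}. Theorem~\ref{thm:cross} uses the scheme of \citet{monteiro}. The lower bound combines the differential inequality of \citet{carleman} with a resisting oracle \citep{nemirovsky}.

\section{Nonlinear Games via Resolvents}\label{sec:resolvents}

Resolvents will play the role of residual polynomials. For $\beta>0$, let $J_\beta(p)$ be the unique solution of $v(w)+\beta w=p$. If $w=J_\beta(p)$ and $w'=J_\beta(p')$, monotonicity gives
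\begin{equation}\label{eq:firm}
\beta^2\|w-w'\|^2+\|v(w)-v(w')\|^2\le\|p-p'\|^2 .
\end{equation}

\begin{definition}[Solver]
A \emph{$\beta$-solver} for $v$ is a procedure that maps any pair $(p,w)$ to a point $w'$ with $\|w'-J_\beta(p)\|\le\frac12\|w-J_\beta(p)\|$.
\end{definition}

For $\beta\ge4L$, the step $w'=(p-v(w))/\beta$ is a $\beta$-solver that uses one evaluation. For $\beta\le\mu/8$, two calls to a $\beta$-solver with $p=\beta w$ halve the distance from $w$ to $w^\star$. Indeed, let $\bar w=J_\beta(\beta w)$. By \eqref{eq:firm}, $\beta\|w-\bar w\|=\|v(\bar w)\|\le\beta\|w-w^\star\|$, and then \eqref{eq:expand} gives $\|\bar w-w^\star\|\le\|w-w^\star\|/8$.

It remains to lower $\beta$ from $4L$ to $\mu/8$. We do so in two modes.

\subsection{Scales That Meet the Shape}

For $\theta\in[0,\pi/2]$, define $g(\theta)=\dfrac{\pi}{2(\pi-\theta)}\in[\tfrac12,1]$.

\begin{theorem}[Crossing a window]\label{thm:window}
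Let $v\in\cV(\cS)$, $0<\eta\le1/10$ and $0<\beta'\le\beta/2$. Suppose that $|\arg\lambda|\le\theta\le\pi/2$ for all $\lambda\in\cS$ with $\eta\beta'/2\le|\lambda|\le2\beta/\eta$. Then a $\beta'$-solver can be built from at most $C_\eta(\beta/\beta')^{g(\theta)+3\eta}$ calls to a $\beta$-solver.
\end{theorem}

The proof changes coordinates on the graph of $v$, defining a new field $U$ by
\begin{equation}\label{eq:mobius}
U\big(w+v(w)/b\big)=v(w)+aw,\qquad a=\beta'/2,\quad b=2\beta .
\end{equation}
The resolvents of $U$ are resolvents of $v$, and the part of $\cS$ outside the window is pushed close to the real axis. We then apply to $U$ a proximal method with a momentum term of fractional order.

\subsection{Scales That Miss the Shape}

\begin{theorem}[Crossing a gap]\label{thm:gap}
There is a universal constant $K$ with the following property. Let $v\in\cV(\cS)$, suppose that no $\lambda\in\cS$ has $a<|\lambda|<b$, and let $0<Ka\le\beta'\le\beta\le b/K$. Then a $\beta'$-solver can be built from $7n$ calls to a $\beta$-solver, where $n=\lceil\log_2(\beta/\beta')\rceil+4$.
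\end{theorem}

On input $(p,w_0)$, the method takes $n$ short steps and extrapolates the last one:
\begin{equation}\label{eq:projective}
w_{k+1}\approx J_\beta\big(p+(\beta-\beta')w_k\big)\quad(0\le k<n),\qquad
w'=w_{n-1}+\frac{\beta}{\beta'}(w_n-w_{n-1}).
\end{equation}
Each short step consists of seven solver calls, started at $w_k$. The eigenspaces of $\nabla v$ may rotate along the way. We show that the gap nevertheless forces a nonlinear resolvent to behave like a linear projection, with relative error $O(\sqrt{a/b})$ at every point and length scale.

\section{Optimal Convergence Rates}\label{sec:rates}

\begin{definition}[Profile and complexity number]
If the circle $|\lambda|=e^t$ meets $\cS$, let $q(t)=g(\theta)$, where $\theta$ is the largest argument of a point of $\cS$ on that circle. Otherwise let $q(t)=0$. Define
\begin{equation}\label{eq:ode}
\cN(\cS)=y'(\log L),\qquad\text{where}\quad y''=q^2y\quad\text{and}\quad y(t)=1\text{ for }t\le\log\mu .
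\end{equation}
\end{definition}

For $\cS=[\mu,L]$ we get $\cN=\frac12\sinh(\frac12\log\kappa)\approx\sqrt\kappa/4$. In general, $y$ grows exponentially at scales that meet $\cS$ and linearly at scales that miss it. These are the two modes of Section~\ref{sec:resolvents}.

\begin{theorem}[Lower bound]\label{thm:lower}
For every shape $\cS$ and $\varepsilon\in(0,1)$, we have $N(\cS,\varepsilon)\ge\cN(\cS)\log(1/\varepsilon)$. The bound already holds for affine fields with normal Jacobian.
\end{theorem}

\begin{theorem}[Global upper bound]\label{thm:upper}
For every $\eta\in(0,1]$ there is $D>0$ such that, for every shape $\cS$ and $\varepsilon\in(0,1)$,
\[
N(\cS,\varepsilon)\le2\,\cN(\cS^D)^{1+\eta}\,\lceil\log_2(1/\varepsilon)\rceil,
\qquad \cS^D=\{e^s\lambda:\lambda\in\cS,\ |s|\le D\}.
\]
The method forms only linear combinations, with coefficients determined by $\cS$ and $\eta$.
\end{theorem}

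The thickening can usually be removed. Call the components of $\{q>0\}$ \emph{bands}, and the bounded components of $\{q=0\}$ \emph{gaps}. We say that $\cS$ is \emph{$V$-regular} if each band has length at least $\log2$ and the total variation of $q$ is at most $V$. If $\cS$ is a union of $m$ compact convex sets, the variation is at most $2m$, because each set $\{q\ge c\}$ with $c>0$ is a union of at most $m$ intervals.

\begin{corollary}[Nonlinear and affine complexity]\label{cor:regular}
Let $\varepsilon\le1/2$.
\begin{itemize}
\item[(a)] If $\cS$ is $V$-regular and its gaps have lengths $\ell_i$, then
\[
\cN(\cS)=e^{O(V)}\exp\Big(\int q(t)\,dt\Big)\prod_i(1+\ell_i),
\]
and for every $\eta\in(0,1]$,
\[
\cN(\cS)\log(1/\varepsilon)\le N(\cS,\varepsilon)\le C_{\eta,V}\,\cN(\cS)^{1+\eta}\log(1/\varepsilon).
\]
\item[(b)] If we assume only that each band has length at least $\log2$, then $N(\cS,\varepsilon)\le C\,\cN(\cS)^{C}\log(1/\varepsilon)$.
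\end{itemize}
\end{corollary}

We now apply this to the three shapes of \citet{kim}. Each is a union of two segments.

\paragraph{Case 1: two real intervals.} Let $\cS=[\mu_1,L_1]\cup[\mu_2,L_2]$ with $L_1\le\mu_2$ and $\kappa_i=L_i/\mu_i\ge2$. Then $q=1/2$ on the bands, and $\cN\asymp\sqrt{\kappa_1\kappa_2}\,(1+\log(\mu_2/L_1))$.

\paragraph{Case 2: the cross.} Let $\cS=[\mu,L_0]\cup\{\frac{\mu+L_0}{2}+is:|s|\le c_0\}$, with $L_0\ge2\mu$ and $c_0=O(L_0)$. The vertical bar changes $q$ only on an interval of bounded length, so $\cN\asymp\sqrt\kappa$. Here the loss in the exponent can be avoided.

\begin{theorem}[Nesterov's rate for shapes with a cusp]\label{thm:cross}
Let $\mu\le r\le L$, and suppose that $2r|\Im\lambda|\le|\lambda|^2$ on $\cS$. Then
\[
N(\cS,\varepsilon)\le C_{L/r}\sqrt{r/\mu}\,\log(1/\varepsilon)\qquad\text{for }\varepsilon\le1/2 .
\]
In particular, $N(\cS,\varepsilon)=\Theta(\sqrt\kappa\log(1/\varepsilon))$ for the cross above.
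\end{theorem}

\paragraph{Case 3: shifted imaginary segments.} Let $\cS=\{c_0\pm is:a\le s\le b\}$ with $\kappa\ge2$. Then $q(t)=1-O(c_0e^{-t})$ on the single band, so $\cN\asymp\kappa=\sqrt{(c_0^2+b^2)/(c_0^2+a^2)}$. This is the order that MEG attains on affine fields.

\section{Comparison with Other Methods}

The table compares our rates with the best possible rates for a method that knows only the convex hull of the shape. The last column is a lower bound for all such methods, by Theorem~\ref{thm:lower}. We omit constants and the factor $\log(1/\varepsilon)$.

\begin{center}
\begin{tabular}{lll}
\toprule
Shape & $\cN(\cS)$ & $\cN(\operatorname{conv}\cS)$\\
\midrule
Two intervals & $\sqrt{\kappa_1\kappa_2}\,(1+\log(\mu_2/L_1))$ & $\sqrt\kappa$\\
Cross with $c_0=(L_0-\mu)/2$ & $\sqrt\kappa$ & $\kappa^{2/3}$\\
Shifted imaginary segments & $\kappa$ & $L/c_0$\\
$[\mu,L_1]\cup\pm i[\mu_2,L]$ & $\sqrt{L_1/\mu}\,(L/\mu_2)(1+\log(\mu_2/L_1))$ & hull contains $0$\\
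\bottomrule
\end{tabular}
\end{center}

The last row, with $2\mu\le L_1\le\mu_2\le L/2$, describes a game that is potential at slow scales and rotational at fast ones.

\paragraph{Comparison with extragradient and splitting.} On the cross with $c_0\asymp L$, the global guarantee for extragradient is $O(\kappa)$. The bound of \citet{lee} is also of order at least $\kappa$ there, since the non-gradient part can have Lipschitz constant $c_0$. Theorem~\ref{thm:cross} gives $O(\sqrt\kappa)$ with a single oracle.

\paragraph{Comparison with MEG.} On affine fields MEG is simpler and has explicit constants. It also benefits from a very short upper interval in Case 1, which our thickening ignores at the cost of a logarithmic factor. Our guarantees hold from every starting point and do not depend on how quickly the Jacobian varies.

\section{Conclusion}

For regular shapes in the right half-plane, nonlinear games have the same complexity exponent as affine games, including the gains that come from cusps and gaps. The constants in Theorem~\ref{thm:upper} are large, and we make no claim about practical performance. We do not know whether the slack $\eta$ can be removed for all regular shapes, or whether the affine exponent remains correct for shapes that enter the left half-plane.

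\begin{thebibliography}{99}\small
\bibitem[Azizian et al.(2020)]{azizian} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. \emph{AISTATS}, 2020.
\bibitem[Boczar et al.(2015)]{boczar} R. Boczar, L. Lessard, and B. Recht. Exponential convergence bounds using integral quadratic constraints. \emph{IEEE CDC}, 2015.
\bibitem[Caffarelli and Silvestre(2007)]{caffarelli} L. Caffarelli and L. Silvestre. An extension problem related to the fractional Laplacian. \emph{Comm. Partial Differential Equations}, 32, 2007.
\bibitem[Carleman(1933)]{carleman} T. Carleman. Sur une in\'egalit\'e diff\'erentielle dans la th\'eorie des fonctions analytiques. \emph{C. R. Acad. Sci. Paris}, 196, 1933.
\bibitem[Chen et al.(2026)]{chen} C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.
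\bibitem[Davis(1968)]{davis} C. Davis. The shell of a Hilbert-space operator. \emph{Acta Sci. Math. (Szeged)}, 29, 1968.
\bibitem[Driscoll et al.(1998)]{driscoll} T. A. Driscoll, K.-C. Toh, and L. N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Review}, 40, 1998.
\bibitem[Eiermann and Niethammer(1983)]{eiermann} M. Eiermann and W. Niethammer. On the construction of semi-iterative methods. \emph{SIAM J. Numer. Anal.}, 20, 1983.
\bibitem[Gear and Kevrekidis(2003)]{gear} C. W. Gear and I. G. Kevrekidis. Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum. \emph{SIAM J. Sci. Comput.}, 24, 2003.
\bibitem[Goujaud et al.(2022)]{goujaud} B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, and F. Pedregosa. Super-acceleration with cyclical step-sizes. \emph{AISTATS}, 2022.
\bibitem[Greenbaum et al.(1996)]{greenbaum} A. Greenbaum, V. Pt\'ak, and Z. Strako\v{s}. Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM J. Matrix Anal. Appl.}, 17, 1996.
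\bibitem[Hadamard(1906)]{hadamard} J. Hadamard. Sur les transformations ponctuelles. \emph{Bull. Soc. Math. France}, 34, 1906.
\bibitem[John(1961)]{john} F. John. Rotation and strain. \emph{Comm. Pure Appl. Math.}, 14, 1961.
\bibitem[Kelner et al.(2022)]{kelner} J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. \emph{COLT}, 2022.
\bibitem[Kim et al.(2024)]{kim} J. L. Kim, G. Gidel, A. Kyrillidis, and F. Pedregosa. When is momentum extragradient optimal? A polynomial-based analysis. \emph{TMLR}, 2024. arXiv:2211.04659.
\bibitem[Lee et al.(2026)]{lee} J. Lee, E. K. Ryu, and C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.
\bibitem[Lessard et al.(2016)]{lessard} L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
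\bibitem[Lin et al.(2015)]{lin} H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NeurIPS}, 2015.
\bibitem[Lubich(1986)]{lubich} C. Lubich. Discretized fractional calculus. \emph{SIAM J. Math. Anal.}, 17, 1986.
\bibitem[Megretski and Rantzer(1997)]{megretski} A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. \emph{IEEE Trans. Automat. Control}, 42, 1997.
\bibitem[Monteiro and Svaiter(2013)]{monteiro} R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem[Nemirovsky(1992)]{nemirovsky} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity}, 8, 1992.
\bibitem[Nesterov(1983)]{nesterov} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27, 1983.
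\bibitem[Shugart and Altschuler(2025)]{shugart} H. Shugart and J. M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052, 2025.
\bibitem[Su et al.(2026)]{su} H. Su, L. Zhang, and J. Zhao. First-order optimization under uniform nondegeneracy: geometry, computation, and information. arXiv:2609.06946, 2026.
\bibitem[Tseng(1995)]{tseng} P. Tseng. On linear convergence of iterative methods for the variational inequality problem. \emph{J. Comput. Appl. Math.}, 60, 1995.
\bibitem[Zames and Falb(1968)]{zames} G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6, 1968.
\end{thebibliography}

\appendix

\section{Missing Proofs in Section~\ref{sec:setup}}

\subsection{Proof of Lemma~\ref{lem:transfer}}
Suppose $s>0$, and put $\lambda_0=-\bar c/(2s)$ and $k=|\lambda_0|^2-t/s$. The hypothesis says that $\operatorname{dist}(\lambda_0,\cS)^2\ge k$. The conclusion says that $\|(A-\lambda_0I)z\|^2\ge k\|z\|^2$, so it follows from \eqref{eq:class}. If $s=0$, the hypothesis also holds with any positive $s$, and we let $s\downarrow0$. \qed

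\section{Missing Proofs in Section~\ref{sec:resolvents}}

\subsection{Proof of Theorem~\ref{thm:window}}

Call $U:\R^d\to\R^d$ \emph{$\theta$-sectorial} if it is $C^1$ and globally Lipschitz, and $|\arg(z^*\nabla U(x)z)|\le\theta$ for all $x\in\R^d$ and $z\in\C^d$. We first prove an inequality for sectorial fields, then build a solver for them, and finally reduce the theorem to that case.

\begin{lemma}[A multiplier without a potential]\label{lem:multiplier}
Let $0<\theta\le\pi/2$ and $0<\rho\le1$, and set
\[
m(\omega)=\sqrt{\rho^2+\omega^2\sin^2\theta}+i\omega\cos\theta,\qquad\text{so that}\quad|m|^2=\rho^2+\omega^2 .
\]
There is a function $M$ on $[-\pi,\pi]$, depending only on $\theta$ and $\rho$, with $M(-\omega)=\overline{M(\omega)}$ and
\begin{equation}\label{eq:M}
|M|\le C,\qquad\Re M\ge c\rho\sin\theta,\qquad|\arg M|\le\tfrac\pi2-\theta,\qquad|\arg M-\arg m|\le C|m|,
\end{equation}
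for which the following holds. Let $U$ be $\theta$-sectorial with $U(0)=0$, and let $(e^{\rho k}x_k)_{k\in\mathbb Z}$ be square summable. Then
\begin{equation}\label{eq:iqc}
\int_{-\pi}^{\pi}\Re\big(M\,\hat u^*\hat x\big)\,d\omega\ge0,\qquad
\hat x=\sum_ke^{(\rho-i\omega)k}x_k,\quad\hat u=\sum_ke^{(\rho-i\omega)k}U(x_k).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Continuous time.} Let $\mathsf m$ be the Fourier multiplier on $\R$ with symbol $m$. We claim that
\begin{equation}\label{eq:cont}
\int_\R\ip{e^{\rho t}U(e^{-\rho t}f(t))}{(\mathsf mf)(t)}\,dt\ge0\qquad\text{for all }f\in H^1(\R;\R^d).
\end{equation}
The left side is continuous on $H^1$, so we may assume that $f$ is a Schwartz function. Put
\[
\gamma(\omega)=\frac{\rho\cos\theta+\sqrt{\rho^2+\omega^2\sin^2\theta}}{\sin\theta},\qquad
X(t,s)=\frac1{2\pi}\int_\R e^{(i\omega-\rho)t-\gamma(\omega)s}\hat f(\omega)\,d\omega\quad(s\ge0).
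\]
Since $\gamma$ is smooth, even and at least $\rho$, the function $X$ is real, and $e^{\rho t}X$ decays rapidly together with its derivatives. Define
\[
G_1=e^{2\rho t}(\sin\theta\,X_t+\cos\theta\,X_s),\qquad G_2=e^{2\rho t}(\sin\theta\,X_s-\cos\theta\,X_t).
\]
The identity $\sin\theta\,(\gamma^2-\omega^2-\rho^2)=2\rho\gamma\cos\theta$ gives $\partial_tG_1+\partial_sG_2=0$. The identity $\gamma\sin\theta+(i\omega-\rho)\cos\theta=m$ gives $G_2(t,0)=-e^{\rho t}(\mathsf mf)(t)$.

Let $W=U(X)$, $z=X_t+iX_s$ and $\zeta=z^*\nabla U(X)z$. By the chain rule and sectoriality,
\[
\ip{W_t}{G_1}+\ip{W_s}{G_2}=e^{2\rho t}(\sin\theta\,\Re\zeta-\cos\theta\,\Im\zeta)\ge0 .
\]
Integrating by parts over the half-plane proves \eqref{eq:cont}.

\emph{Discrete time.} For $t\in[k,k+1)$, let $\tilde x(t)=e^{\rho t}x_k$ and $\tilde u(t)=e^{\rho t}U(x_k)$. Put $f=(I+\mathsf m)^{-1}\tilde x\in H^1$, so that $\tilde x-f=\mathsf mf$. Monotonicity of $U$ gives $\ip{\tilde u-e^{\rho t}U(e^{-\rho t}f)}{\tilde x-f}\ge0$ pointwise. Hence \eqref{eq:cont} implies
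\[
\int_\R\ip{\tilde u}{\mathsf m(I+\mathsf m)^{-1}\tilde x}\,dt\ge0 .
\]
By Plancherel's theorem, this is \eqref{eq:iqc} with
\[
M(\omega)=\sum_{n\in\mathbb Z}\frac{|e^{\rho-i\omega}-1|^2}{\rho^2+(\omega+2\pi n)^2}\cdot\frac{m(\omega+2\pi n)}{1+m(\omega+2\pi n)} .
\]
Each second factor has modulus at most $1$ and argument at most $\pi/2-\theta$ in absolute value. For $|\omega|\le\pi$, the first factor is $\asymp1$ when $n=0$, and its sum over $n\ne0$ is $O(|m(\omega)|^2)$. These facts give \eqref{eq:M}. For the bound on $\Re M$, keep only the term $n=0$.
\end{proof}

\begin{lemma}[Fractional momentum]\label{lem:sector}
Let $0<\eta\le1/10$, $\eta\le\theta\le\pi/2$ and $0<\nu\le1/2$, and put $\alpha=2(\pi-\theta-\eta)/\pi\in[\frac12,2)$. For a $\theta$-sectorial field $U$, a $\nu$-solver can be built from at most $C_\eta\nu^{-1/\alpha}\log^2(1/\nu)$ calls to a $1$-solver.
\end{lemma}

\begin{proof}
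In this proof, constants may depend on $\eta$. We will choose $\tau\in(0,1)$ and then $c_1>0$, both depending only on $\eta$. Put $\rho=c_1\nu^{1/\alpha}$ and
\[
\varphi(z)=\Big(\frac{1-z}{1-\tau z}\Big)^\alpha=\sum_{j\ge0}\varphi_jz^j,\qquad
\psi(z)=\nu'+(1-\nu')\varphi(e^{-\rho}z)=\sum_{j\ge0}\psi_jz^j,
\]
where $\nu'$ is determined by $\psi(1)=\nu$. Note that $\psi_0=1$. For small $c_1$ we have $\varphi(e^{-\rho})\le\nu/2$, so $\nu'\in[\nu/2,\nu]$.

To solve $U(x)+\nu x=p$ from the guess $x_{-1}$, set $x_k=x_{-1}$ for $k<0$. For $k\ge0$, let $\bar x_k$ solve
\begin{equation}\label{eq:frac}
U(\bar x_k)+\bar x_k=p-\sum_{j\ge1}\psi_jx_{k-j},
\end{equation}
and compute $x_k\approx\bar x_k$ by $n$ calls to the $1$-solver, started at $x_{k-1}$. Since $\psi(1)=\nu$, we may translate so that the solution is $0$ and $p=U(0)=0$.

\emph{Step 1: a frequency inequality.} On the closed unit disc, $|\varphi|\le4$ and $|\arg\varphi|\le\pi-\theta-\eta$. Hence $\Psi=\nu'+(1-\nu')\varphi$ satisfies $c\nu\le|\Psi|\le4$ there. We claim that
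\begin{equation}\label{eq:phase}
|\arg\Psi(e^{-i\omega})-\arg M(\omega)|\le\tfrac\pi2-\tfrac\eta2 .
\end{equation}
By symmetry, take $\omega\in(0,\pi]$. Then $0\le\arg\Psi\le\arg\varphi$. Using \eqref{eq:M}, choose $\omega_0\in(0,1)$ so that $|\arg M-\arg m|\le\eta/4$ whenever $\rho,\omega\le\omega_0$. There are three ranges.
\begin{itemize}
\item Let $\omega\ge\omega_0$. Choose $\tau$ so close to $1$ that $\arg\varphi\le\eta/2$ on this range. Since $|\arg M|\le\pi/2-\eta$, we get \eqref{eq:phase}.
\item Let $\omega\le8\rho/\eta$. Choose $c_1\le\omega_0$ so small that $|\varphi|\le(\omega/(1-\tau))^\alpha\le\eta\nu/8$ on this range. Then $\arg\Psi\le\eta/2$, and \eqref{eq:phase} follows in the same way.
\item Let $8\rho/\eta\le\omega\le\omega_0$. Since $|m-\omega e^{i(\pi/2-\theta)}|\le\rho$, we have $\arg m\ge\pi/2-\theta-\eta/4$. Thus $\arg M\in[\pi/2-\theta-\eta/2,\ \pi/2-\theta]$, while $\arg\Psi\in[0,\pi-\theta-\eta]$. This gives \eqref{eq:phase}.
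\end{itemize}
Together with \eqref{eq:M}, this yields $\Re(M\overline\Psi)\ge c\rho\nu$.

\emph{Step 2: stability.} Write $\|x\|_T^2=\sum_{k=0}^Te^{2\rho k}\|x_k\|^2$. We claim that, with $\Gamma=C/(\rho\nu)\ge1$, for all $\sigma\in[0,1]$ and all $T$,
\begin{equation}\label{eq:gain}
\sigma U(x_k)+\sum_{j=0}^k\psi_jx_{k-j}=d_k\ \ (0\le k\le T)\quad\Longrightarrow\quad\|x\|_T\le\Gamma\|d\|_T .
\end{equation}
Extend $d$ by zero after time $T$ and continue the recursion. This is possible because $I+\sigma U$ is bijective. Suppose first that the continued sequence has finite weighted norm. Then we may apply \eqref{eq:iqc} to $\sigma U$, with the sequence set to zero at negative times and $\hat u=\hat d-\Psi\hat x$. Step 1 and the Cauchy--Schwarz inequality give the bound in \eqref{eq:gain}.

It remains to show that the weighted norm is finite. For $\sigma=0$ this holds because $1/\Psi$ is bounded and analytic on the disc. Suppose that \eqref{eq:gain} holds for $\sigma$ and that $|\sigma'-\sigma|\operatorname{Lip}(U)\Gamma\le1/2$. Moving $(\sigma'-\sigma)U(x_k)$ to the right side shows that the continued solution for $\sigma'$ satisfies $\|x\|_{T'}\le2\Gamma\|d\|_T$ for every $T'$. Its weighted norm is therefore finite, and \eqref{eq:gain} holds for $\sigma'$ with the same $\Gamma$. Finitely many such steps cover $[0,1]$.

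\emph{Step 3: initialization and inexact solves.} Let $e_k=x_k-\bar x_k$. By \eqref{eq:frac}, the sequence $\bar x$ satisfies the recursion in \eqref{eq:gain} with $\sigma=1$ and
\[
d_k=-\sum_{j=1}^k\psi_je_{k-j}-\Big(\sum_{j>k}\psi_j\Big)x_{-1}.
\]
We have $|\Psi|\le4$, $\sum_j\varphi_j^2\le16$, and $e^{\rho k}\sum_{j>k}|\psi_j|\le\sum_{i\ge1}e^{-\rho i}|\varphi_{k+i}|$. Hence $\|d\|_T\le C(\|e\|_T+\|x_{-1}\|/\rho)$. The solver guarantees $\|e_k\|\le2^{-n}\|x_{k-1}-\bar x_k\|$, so
\[
\|e\|_T\le2^{-n}\big(\|x_{-1}\|+3\|e\|_T+4\|\bar x\|_T\big).
\]
Choose $n$ so that $2^n$ is a large constant multiple of $\Gamma$. Then these bounds and \eqref{eq:gain} give $\|\bar x\|_T+\|e\|_T\le C\Gamma\|x_{-1}\|/\rho$. Therefore
\[
\|x_T\|\le C\rho^{-2}\nu^{-1}e^{-\rho T}\|x_{-1}\| .
\]
So $T=O(\rho^{-1}\log(1/\nu))$ steps halve the error, and each step uses $n=O(\log(1/\nu))$ calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
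The map $w\mapsto x=w+v(w)/b$ is a diffeomorphism with Lipschitz inverse, so \eqref{eq:mobius} defines a $C^1$ Lipschitz field $U$. With $A=\nabla v(w)$ and $h=z+Az/b$,
\[
h^*\nabla U(x)h=\|Az\|^2/b+z^*Az+(a/b)\overline{z^*Az}+a\|z\|^2 .
\]
The corresponding scalar expression is $\zeta(\lambda)=(\lambda+a)(1+\bar\lambda/b)$. For $\lambda\in\cS$ with $\Im\lambda\ge0$,
\[
0\le\arg\zeta(\lambda)=\arg(\lambda+a)-\arg(\lambda+b)\le\min\{\arg\lambda,\ |\lambda|/a,\ b/|\lambda|\}\le\theta':=\max\{\theta,\eta\}.
\]
Apply Lemma~\ref{lem:transfer} to the two inequalities $\sin\theta'\,\Re\zeta\pm\cos\theta'\,\Im\zeta\ge0$. In both, the coefficient of $|\lambda|^2$ is $\sin\theta'/b>0$. It follows that $U$ is $\theta'$-sectorial.

For $s\in\{\beta',\beta\}$, let $\gamma_s=(s-a)/(1-s/b)$. Then
\[
U(x)+\gamma_sx=(1+\gamma_s/b)\,(v(w)+sw).
\]
So the solution of $U(x)+\gamma_sx=(1+\gamma_s/b)p$ is $x=(1-s/b)J_s(p)+p/b$. This is a known similarity transformation of $J_s(p)$. Hence an $s$-solver for $v$ and a $\gamma_s$-solver for $U$ can be converted into each other at no cost.

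The ratio $\nu=\gamma_{\beta'}/\gamma_\beta$ lies in $[\beta'/(4\beta),\ \beta'/\beta]$. Apply Lemma~\ref{lem:sector} to $U/\gamma_\beta$. We have $1/\alpha=\pi/(2(\pi-\theta'-\eta))\le g(\theta)+2\eta$, and the remaining $\eta$ in the exponent absorbs the logarithms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Divide $v$ by $\sqrt{ab}$, so that $a=\delta$ and $b=1/\delta$. Then $K\delta\le\beta'\le\beta\le1/(K\delta)$, and in particular $\delta\le1/K$. We take $K\ge8$. The constants below do not depend on $K$.

\begin{lemma}[The resolvent is nearly a projection]\label{lem:projection}
Fix $w$, and let $\Pi(h)=J_1(w+v(w)+h)-w$. For all $h,h'\in\R^d$ and $t\in(0,1]$,
\begin{align*}
\Pi(h+h')&=\Pi h+\Pi h'+O\big(\delta(\|h\|+\|h'\|)\big),&\Pi(\Pi h)&=\Pi h+O(\delta\|h\|),\\
\Pi(th)&=t\,\Pi h+O\big(\delta t\log(2/t)\|h\|\big),&\Pi(h-\Pi h)&=O(\delta\|h\|).
\end{align*}
\end{lemma}

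\begin{proof}
On $\cS$ we have $\Re(e^{i\phi}\lambda)\le\delta(1+|\lambda|^2)$ for every $\phi$. By Lemma~\ref{lem:transfer} and monotonicity, every Jacobian $A$ satisfies
\[
|z^*Az|\le\delta(\|z\|^2+\|Az\|^2)\le\delta\|z+Az\|^2 .
\]
Let $R=2\Pi-I$. Then $R(0)=0$, and the Jacobians of $R$ have the form $B=(I-A)(I+A)^{-1}$. For $\xi=z+Az$ we have $\|\xi\|^2-\|B\xi\|^2=4\Re z^*Az$ and $\Im\xi^*B\xi=-2\Im z^*Az$. Therefore $\|B-B^\top\|\le4\delta$. By Hadamard's theorem, $R$ is onto and
\[
(1-4\delta)\|h-h'\|^2\le\|Rh-Rh'\|^2\le\|h-h'\|^2 .
\]
Polarization gives
\begin{equation}\label{eq:polar}
\ip{Rh}{Ru}=\ip hu+O(\delta s^2)\qquad\text{whenever }\|h\|,\|u\|\le s .
\end{equation}
Every vector of norm $s/2$ equals $Ru$ for some $u$ with $\|u\|\le s$. So a vector $e$ has norm $O(\delta s)$ if $\ip e{Ru}=O(\delta s^2)$ for all such $u$. This test and \eqref{eq:polar} give
\begin{equation}\label{eq:linear}
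R(h+h')=Rh+Rh'+O\big(\delta(\|h\|+\|h'\|)\big),\qquad R(th)=tRh+O(\delta\|h\|).
\end{equation}
Now let $\|h\|,\|u\|\le s$, and write $B=\nabla R(tu+t'h)$. Then
\[
\int_0^1\ip{R(h+tu)-R(tu)}u\,dt-\int_0^1\ip{R(u+t'h)-R(t'h)}h\,dt'=\int_0^1\!\!\int_0^1\ip{(B-B^\top)h}u\,dt\,dt' .
\]
By \eqref{eq:linear}, this shows that $\ip{Rh}u=\ip h{Ru}+O(\delta s^2)$. With \eqref{eq:polar} we obtain $\ip{R(Rh)-h}{Ru}=O(\delta s^2)$, and the test gives $R(Rh)=h+O(\delta\|h\|)$.

The map $\Pi=(I+R)/2$ also satisfies \eqref{eq:linear}. Hence
\[
\Pi(\Pi h)=\tfrac14\big(h+2Rh+R(Rh)\big)+O(\delta\|h\|)=\Pi h+O(\delta\|h\|).
\]
The estimate for $\Pi(h-\Pi h)$ follows by additivity. Finally, write $t$ as a product of $O(\log(2/t))$ factors in $[\frac12,1]$. By \eqref{eq:linear}, each factor changes $\Pi(th)/t$ by $O(\delta\|h\|)$.
\end{proof}

Fix $p$ and write $w_\circ=J_{\beta'}(p)$.

\begin{lemma}[One short step]\label{lem:short}
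For every $w$, the point $w^+=J_\beta(p+(\beta-\beta')w)$ satisfies
\[
\|v(w^+)-v(w_\circ)\|\le\frac CK\big(\|v(w)-v(w_\circ)\|+\beta'\|w-w_\circ\|\big).
\]
\end{lemma}

\begin{proof}
We construct an approximate solution of the equation that defines $w^+$. Use the map $\Pi$ based at $w$. Put
\[
s=w_\circ-w,\qquad f=v(w_\circ)-v(w),\qquad u=s+f,\qquad t=\beta'/\beta,\qquad\Lambda=\log(2/t).
\]
Then $\Pi u=s$, so $\Pi s=s+O(\delta\|u\|)$ and $\Pi f=O(\delta\|u\|)$. Let $h=ts+(f-\Pi f)$. By Lemma~\ref{lem:projection},
\[
\Pi h=ts+E,\qquad\|E\|\le C\delta(\|f\|+t\Lambda\|u\|).
\]
The point $\tilde w=w+\Pi h$ has $v(\tilde w)=v(w)+h-\Pi h=v(w_\circ)-\Pi f-E$. Consequently
\[
v(\tilde w)+\beta\tilde w=p+(\beta-\beta')w+(\beta-1)E-\Pi f .
\]
Comparing $\tilde w$ with $w^+$ by \eqref{eq:firm} gives
\[
\|v(w^+)-v(w_\circ)\|\le(\beta+2)\|E\|+2\|\Pi f\|\le C\delta\beta\|f\|+C\delta(1+\beta'\Lambda)(\|f\|+\|s\|).
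\]
Each of $\delta\beta$, $\delta$ and $\delta/\beta'$ is at most $1/K$. Moreover $\delta\beta'\Lambda=\delta\beta\,t\Lambda\le C/K$, and $\delta\Lambda\le\delta\log(2/(K\delta)^2)\le C/K$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\sigma=2^{-7}$, and fix $K$ so that $C/K\le\sigma$ in Lemma~\ref{lem:short}. Let $\bar w_{k+1}=J_\beta(p+(\beta-\beta')w_k)$ be the exact targets in \eqref{eq:projective}. Put $t=\beta'/\beta$, $\Delta=\|w_0-w_\circ\|$, and
\[
F_k=\|v(\bar w_k)-v(w_\circ)\|,\qquad X_k=\beta'\|\bar w_k-w_\circ\|,\qquad e_k=\beta\|w_k-\bar w_k\| .
\]
The point $w_\circ$ is fixed by the exact short step. So \eqref{eq:firm} gives $F_1\le\beta\Delta$, $X_1\le\beta'\Delta$ and $e_1\le2\sigma\beta\Delta$.

The resolvent inputs that define $\bar w_{k+1}$ and $\bar w_k^+$ differ by at most $e_k$. Also $\beta\|\bar w_k-\bar w_k^+\|\le\|v(\bar w_k)+\beta'\bar w_k-p\|\le F_k+X_k$. Hence, by Lemma~\ref{lem:short} and \eqref{eq:firm},
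\[
F_{k+1}\le\sigma(F_k+X_k)+e_k,\qquad e_{k+1}\le\sigma(2e_k+F_k+X_k),\qquad X_{k+1}\le(1-t)X_k+te_k .
\]
Thus $Z_k=F_k+4e_k$ satisfies $Z_1\le2\beta\Delta$ and $Z_{k+1}\le Z_k/2+5\sigma X_k$, and the quantity $X_k+tZ_k/2$ is nonincreasing. It follows that $X_k\le2\beta'\Delta$ and
\[
Z_n\le2^{2-n}\beta\Delta+20\sigma\beta'\Delta\le\beta'\Delta/2 .
\]
The definition of $w'$ gives $\beta'(w'-w_\circ)=v(w_\circ)-v(\bar w_n)+\beta(w_n-\bar w_n)$. Therefore $\|w'-w_\circ\|\le Z_n/\beta'\le\Delta/2$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:rates}}

\subsection{Proof of Theorem~\ref{thm:lower}}

We may assume that $\cN=\cN(\cS)>0$.

\emph{Polynomials.} We first show that every polynomial $P$ of degree at most $n$ with $P(0)=1$ satisfies
\begin{equation}\label{eq:poly}
\max_{\cS}|P|\ge e^{-n/\cN}.
\end{equation}
Write $\max_\cS|P|=e^{-a}$, and assume $a>0$. Let $\chi$ be smooth, convex and nondecreasing, with $0\le\chi(x)\le\max\{x,0\}$ and $\chi(a)>0$. Then $u=\chi(a+\log|P|)$ is smooth, subharmonic, and zero on $\cS$.

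Use coordinates $\lambda=e^{t+i\phi}$, let $\mathbb E$ denote the average over $\phi$, and put $m(t)=(\mathbb Eu^2)^{1/2}\ge\chi(a)$. Subharmonicity gives $u_{tt}\ge-u_{\phi\phi}$, and the Cauchy--Schwarz inequality gives $m'^2\le\mathbb Eu_t^2$. Hence
\[
mm''=\mathbb E(u_t^2+uu_{tt})-m'^2\ge\mathbb Eu_\phi^2\ge q^2m^2 .
\]
The last step is Wirtinger's inequality. If $q(t)=g(\theta)$, then $u$ vanishes at $\phi=\pm\theta$, and these points cut the circle into arcs of length at most $2(\pi-\theta)$.

So $m$ is convex. It is bounded as $t\to-\infty$, and therefore nondecreasing. Comparison with \eqref{eq:ode} gives $m'(t)\ge\chi(a)\cN$ for $t\ge\log L$. On the other hand, $m(t)\le nt+O_P(1)$ as $t\to\infty$. Thus $\chi(a)\cN\le n$, and letting $\chi(a)\uparrow a$ proves \eqref{eq:poly}.

\emph{A hard matrix.} By the minimax theorem, there is a probability measure on $\cS$ under which $|P|^2$ has mean at least $e^{-2n/\cN}$ for all real $P$ as above. Only finitely many moments matter, so by Carath\'eodory's theorem we may take the measure to be finitely supported. Represent each atom $\lambda$ by the real $2\times2$ matrix of multiplication by $\lambda$. This gives a real normal matrix $A_0$ with spectrum in $\cS$ and a unit vector $x^\star$ with $\|P(A_0)x^\star\|\ge e^{-n/\cN}$ for all such $P$. Equivalently,
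\[
\operatorname{dist}(x^\star,\mathcal K_n)\ge e^{-n/\cN},\qquad\text{where}\quad\mathcal K_j=\operatorname{span}\{A_0x^\star,\dots,A_0^jx^\star\}.
\]

\emph{Arbitrary methods.} Let $A$ be the direct sum of $A_0$ and $n+1$ further $2\times2$ blocks of the same kind. Let $\mathcal Z_j$ be the space of the first $j$ added blocks. Take $w_0=0$ and $v(w)=QA(Q^\top w-x^\star)$, where the orthogonal matrix $Q$ is chosen during the run.

Before query $j$, the matrix $Q$ is fixed only on $\mathcal K_{j-1}\oplus\mathcal Z_{j-1}$. Extend it isometrically to $\mathcal Z_j$ so that the query lies in $Q(\mathcal K_{j-1}\oplus\mathcal Z_j)$. Then extend it to $\mathcal K_j$, which determines the answer. In the same way, the output after $n$ queries can be placed in $Q(\mathcal K_n\oplus\mathcal Z_{n+1})$. Its distance from $w^\star=Qx^\star$ is then at least $e^{-n/\cN}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

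We prove the bound with exponent $1+10\eta$ for $\eta\le1/10$, which is equivalent. Choose $H\ge\max\{4,\log K,\log(2/\eta)\}$ so large that $e^{\eta H}\ge\max\{C_\eta,\ 20\cdot8^2\}$, where $C_\eta$ comes from Theorem~\ref{thm:window}. Set $D=2H$.

Divide $\R$ into cells $I_j=[jH,(j+1)H]$, and let $q_j$ be the maximum of $q$ on $I_{j-1}\cup I_j\cup I_{j+1}$. Call $I_j$ \emph{active} if $q_j>0$, in which case $q_j\in[\frac12,1]$. A \emph{run} is a maximal union of consecutive inactive cells between two active cells. Distinct runs lie in distinct gaps.

\emph{Cost.} Start with the one-evaluation solver at $\beta=e^t$, where $t$ is the right end of the last active cell. There $\beta\ge e^HL\ge4L$. Move left to the beginning of the first active cell, where $\beta\le e^{-H}\mu\le\mu/8$. By Theorem~\ref{thm:window}, an active cell multiplies the cost by at most $e^{(q_j+4\eta)H}$. By Theorem~\ref{thm:gap}, a run of length $\ell\ge4$ multiplies it by at most $20\ell$. So the distance to $w^\star$ is halved with at most
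\begin{equation}\label{eq:cost}
2\prod_{\text{active}}e^{(q_j+4\eta)H}\prod_{\text{runs}}20\ell
\end{equation}
evaluations.

\emph{Comparison with $\cN(\cS^D)$.} Let $y$ solve \eqref{eq:ode} for $\cS^D$. The profile of $\cS^D$ is at least $q_j$ on $I_j$. Suppose an active cell begins with values $y_0,y_0'$. Comparison with $y''=q_j^2y$ shows that at its right end
\[
\min\{y,y'\}\ge\tfrac12\sinh(q_jH)(y_0+y_0')\ge\tfrac18e^{q_jH}y_0 .
\]
At the end of a run of length $\ell$, the value of $y$ is at least $\ell$ times the value of $y'$ at its beginning. Since $y'$ is nondecreasing with final value $\cN(\cS^D)$, induction gives
\[
\cN(\cS^D)\ge\prod_{\text{active}}\tfrac18e^{q_jH}\prod_{\text{runs}}\ell .
\]
There are fewer runs than active cells, and the choice of $H$ gives $20e^{(q_j+4\eta)H}\le(e^{q_jH}/8)^{1+10\eta}$. Hence \eqref{eq:cost} is at most $2\,\cN(\cS^D)^{1+10\eta}$. Repeat the halving $\lceil\log_2(1/\varepsilon)\rceil$ times. \qed

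\subsection{Proof of Corollary~\ref{cor:regular}}

Let $y$ solve \eqref{eq:ode} for $\cS$. We have $0\le y'\le y$ everywhere. Across a band of length $l\ge\log2$, the function $y$ grows by a factor of at least $\cosh(l/2)\ge e^{cl}$. At the right end of the band, $y'/y\ge\frac12\tanh(l/2)\ge c$. Across a following gap of length $\ell$, the function $y$ therefore grows by a factor between $1+c\ell$ and $1+\ell$.

(a) There are at most $V$ bands. Within a band, consider $E=y'+qy\asymp y$. If $q$ is a step function, then $E'=qE$ between jumps, and a jump $\Delta q$ changes $\log E$ by at most $2|\Delta q|$. A general $q$ is an $L^1$ limit of step functions with no larger variation. Multiplying the contributions of all bands and gaps proves the formula for $\cN(\cS)$.

Next, $q_j$ exceeds each value of $q$ on $I_j$ by at most the variation of $q$ on $I_{j-1}\cup I_j\cup I_{j+1}$. So $\sum_jq_jH\le\int q+3HV$. On active cells, $q_j+4\eta\le(1+8\eta)q_j$. Hence \eqref{eq:cost} is at most $C_{\eta,V}\cN(\cS)^{1+8\eta}$, and we rename $\eta$.

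(b) Let $l_{\rm tot}$ be the total length of the bands. The first paragraph gives $\cN(\cS)\ge c\,e^{c\,l_{\rm tot}}\prod_i(1+c\ell_i)$. Take $\eta=1/10$. There are $O(l_{\rm tot})$ active cells, so \eqref{eq:cost} is at most $C\cN(\cS)^C$. \qed

\subsection{Proof of Theorem~\ref{thm:cross}}

Translate so that $w^\star=0$, and let $Y=v^{-1}$. The map $Y$ is monotone and $1/\mu$-Lipschitz. Lemma~\ref{lem:transfer} gives $2r|\Im z^*Az|\le\|Az\|^2$ for every Jacobian $A$ of $v$. Equivalently, $\|\nabla Y-\nabla Y^\top\|\le1/r$.

\emph{An approximate potential.} Define
\[
\Phi(u)=\int_0^1\ip{Y(tu)}u\,dt,\qquad f(w)=\ip{v(w)}w-\Phi(v(w)).
\]
Then $0\le\Phi(u)\le\|u\|^2/(2\mu)$. By Stokes' theorem, the circulation of $Y$ around the triangle with vertices $0,u,u'$ is at most $\|u\|\|u'\|/(2r)$ in absolute value. Using monotonicity on the edge from $u$ to $u'$, we get
\begin{equation}\label{eq:stokes}
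\Phi(u')\ge\Phi(u)+\ip{Y(u)}{u'-u}-\frac{\|u\|\|u'\|}{2r}.
\end{equation}
Consequently, for all $w$ and $w'$,
\begin{equation}\label{eq:convex}
f(w')\le\ip{v(w')}{w'},\qquad f(w')-f(w)\le\ip{v(w')}{w'-w}+\frac{\|v(w)\|^2+\|v(w')\|^2}{4r}.
\end{equation}
Taking $u=v(w)$ and $u'=\mu w$ in \eqref{eq:stokes} gives $f(w)\ge\frac\mu2\|w\|^2-\frac\mu{2r}\|w\|\|v(w)\|$. Since $\mu\le r$, it follows that
\begin{equation}\label{eq:growth}
f(w)+\frac{\|v(w)\|^2}{4r}\ge\frac\mu4\|w\|^2 .
\end{equation}

\emph{The method.} Set $S_0=0$ and $x_0=z_0=w_0$. At step $k$, let $a>0$ solve $ra^2/2=S_k+a$, and put $S_{k+1}=S_k+a$ and $y=(S_kx_k+az_k)/S_{k+1}$. Find $x_{k+1}$ such that $u_{k+1}=v(x_{k+1})$ satisfies
\begin{equation}\label{eq:ms}
\big\|u_{k+1}+\tfrac r4(x_{k+1}-y)\big\|\le\tfrac r4\|x_{k+1}-y\|,
\end{equation}
and set $z_{k+1}=z_k-au_{k+1}$.

The field $x\mapsto v(x)+\frac r4(x-y)$ is $\frac r4$-strongly monotone and $3L$-Lipschitz. So $C_{L/r}$ gradient steps on it, started at $y$, reduce the distance to its zero by the factor $r/(24L)$. This ensures \eqref{eq:ms}.

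\emph{Analysis.} Squaring \eqref{eq:ms} gives $\ip{u_{k+1}}{x_{k+1}-y}\le-2\|u_{k+1}\|^2/r$. With \eqref{eq:convex} and $u_0=v(x_0)$, we obtain
\begin{align*}
S_{k+1}f(x_{k+1})-S_kf(x_k)&\le a\ip{u_{k+1}}{z_k}-\frac{2S_{k+1}}r\|u_{k+1}\|^2+\frac{S_k}{4r}\big(\|u_k\|^2+\|u_{k+1}\|^2\big),\\
\tfrac12\|z_{k+1}\|^2-\tfrac12\|z_k\|^2&=-a\ip{u_{k+1}}{z_k}+\frac{S_{k+1}}r\|u_{k+1}\|^2 .
\end{align*}
Adding these shows that $S_k\big(f(x_k)+\|u_k\|^2/(4r)\big)+\frac12\|z_k\|^2$ is nonincreasing. Also $\sqrt{S_{k+1}}-\sqrt{S_k}\ge1/\sqrt{2r}$, so $S_k\ge k^2/(2r)$. By \eqref{eq:growth},
\[
\|x_k\|^2\le\frac{4r}{\mu k^2}\|w_0\|^2 .
\]
Restarting every $\lceil4\sqrt{r/\mu}\,\rceil$ steps proves the upper bound.

For the cross, take $r=(\mu+L_0)/2$. On the vertical bar, $|\lambda|^2=r^2+|\Im\lambda|^2\ge2r|\Im\lambda|$, and $L/r=O(1)$. The matching lower bound is Theorem~\ref{thm:lower}. \qed

\end{document}
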